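\documentclass[a4paper,reqno,11pt,oneside]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{no}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title[]{On the steady state of fractional queueing models, with and without catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A fractional queue is specified by placing a Caputo derivative of order $\alpha\in(0,1)$ in the forward equations of a Markovian queue. The process usually attached to these equations obeys them only when time is counted from zero. We ask whether some process obeys them from every time origin. For the fractional $M/M/1$ queue with catastrophes, we prove that such a process exists if and only if the catastrophe rate is zero and the traffic intensity is less than one. In that case it can be taken stationary and mixing: it is the length of a last-in first-out queue whose Poisson input has infinite rate and finite load. For irreducible positive recurrent chains with bounded rates, we construct such a process whenever the chain is reversible and $\alpha\le 1/2$, and we show that only reversible chains admit one for arbitrarily small $\alpha$. For finite irreducible chains, if agreement is required only at large lags, a stationary process exists above an explicit critical order and does not exist below it.
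\end{abstract}

\maketitle

\section{Introduction}

A queueing model is most useful when it has a steady state. In that regime, the probability of finding $j$ customers $t$ units of time after finding $i$ does not depend on when the first observation was made, and it can be measured as a frequency along one long record. The stable $M/M/1$ queue has this property. So does the $M/M/1$ queue with catastrophes, in which the system is emptied at the points of an independent Poisson process. Both models are Markovian, and their correlations decay exponentially.

Fractional queues were introduced to obtain long memory while keeping explicit formulas. The time derivative in the forward equations is replaced by a Caputo derivative of order $\alpha\in(0,1)$. This was done for the $M/M/1$ queue in \cite{fila} and for the queue with catastrophes in \cite{alp}. Souza and Rodriguez \cite{sr} defined the latter model as a process whose transition probabilities satisfy the fractional equations, and they computed these probabilities from every initial state. In all these works the equations are realized by running the Markov chain with an inverse stable subordinator as its clock; see \cite{ac,bgs} for related models. That process satisfies the equations only if time is counted from zero. Its one-dimensional laws may converge, but the probability that it moves during $[u,u+t]$ tends to zero as $u\to\infty$, and its time averages remain random \cite{bel}. However, a fractional equation does not determine a process \cite{mtm}, and the representation in \cite[Theorem 2.1]{sr} is stated only for one-dimensional distributions. This leaves open whether the equations describe any queue in a steady state.

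The aim of this work is to answer that question. We call a process a \emph{homogeneous version} if its transition probabilities from every time origin are given by the fractional equations. Our main result, Theorem \ref{main}, covers the model of \cite{sr} for every $\alpha\in(0,1)$, all arrival and service rates $\lambda,\mu>0$ and every catastrophe rate $\xi\ge0$: a homogeneous version exists if and only if $\xi=0$ and $\lambda<\mu$. When it exists, it is realized by a single server working at unit speed under the last-in first-out discipline, with no random clock. The input is Poisson, with finite load and infinitely many short jobs. This queue is stationary and mixing, and its covariance decays like $t^{-\alpha}$.

We then consider general irreducible chains with bounded rates and an invariant probability. If $\alpha\le1/2$, every reversible chain has a stationary and mixing homogeneous version (Theorem \ref{rev}). Conversely, only reversible chains have homogeneous versions of arbitrarily small order (Corollary \ref{char}). For finite chains we also treat the weaker requirement that a stationary process have the fractional transition probabilities at all large lags. This is possible above a critical order, given by the numerical range of the generator, and impossible below it (Theorem \ref{sector}).

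The closest earlier results that we know are of two kinds. First, for spatially homogeneous equations such as the time-fractional heat equation, there are solutions with stationary increments, such as grey Brownian motion \cite{mp,bb}. They carry a random scale factor, which prevents ergodicity. Second, the para-Markov chains of \cite{para,frs} are Markov chains run at a random constant speed, so they can be made stationary. They solve the fractional equation in which the generator $G$ is replaced by $-(-G)^\alpha$. If $G$ is irreducible, that matrix allows a jump between any two states, so it is never the generator of the queues above. Our constructions use known facts about last-in first-out queues and the height process of a L\'evy process \cite{kzb,flb,lglj,dlg}, which we credit where they appear.

Section 2 contains the definitions, the obstruction caused by catastrophes, the two constructions and the critical order. In Section 3 we use the steady state to estimate the parameters from inspections at Poisson times. Section 4 is a short conclusion, which also states what remains open.

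\section{The model and results}

Throughout the paper $\alpha\in(0,1)$. Let $\lambda,\mu>0$ and $\xi\ge0$. The fractional $M/M/1$ queue with catastrophes is described in \cite{sr} by the system
\begin{equation}\label{system}
\begin{cases}
D^\alpha_t P^\alpha_{i,0}(t)=-(\lambda+\xi)P^\alpha_{i,0}(t)+\mu P^\alpha_{i,1}(t)+\xi,\\[.2cm]
D^\alpha_t P^\alpha_{i,j}(t)=-(\lambda+\mu+\xi)P^\alpha_{i,j}(t)+\lambda P^\alpha_{i,j-1}(t)+\mu P^\alpha_{i,j+1}(t),\quad j\ge1,\\[.2cm]
P^\alpha_{i,j}(0)=\delta_{i,j},
\end{cases}
\end{equation}
where $D^\alpha_tf(t)=\Gamma(1-\alpha)^{-1}\int_0^tf'(u)(t-u)^{-\alpha}du$. In matrix form, \eqref{system} reads $D_t^\alpha P^\alpha=P^\alpha Q$, $P^\alpha(0)=I$, where $Q$ is the generator of the classical queue.

More generally, $Q=(q_{ij})$ will always denote the generator of an irreducible Markov chain on a countable set $S$ with at least two states, and the rates $q_i:=-q_{ii}$ will always be bounded. Let $\{C_t\}_{t\ge0}$ be the inverse of the subordinator with Laplace exponent $s^\alpha$. Then $C_t$ has the law of $t^\alpha C_1$, and the density of $C_1$ is the Wright function $M_\alpha$, whose $k$-th moment is $k!/\Gamma(1+\alpha k)$; see \cite[Appendix F]{mainardi}. The solution of the fractional equation is
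\begin{equation}\label{sol}
P^\alpha(t)=\sum_{k=0}^\infty\frac{t^{\alpha k}Q^k}{\Gamma(1+\alpha k)}=\E\, e^{C_tQ}=\int_0^\infty e^{xt^\alpha Q}M_\alpha(x)\,dx .
\end{equation}
We write $T$ for an exponential time of rate $s>0$, independent of everything else. Since $P(C_T>y)=e^{-ys^\alpha}$, we have
\begin{equation}\label{lap}
\int_0^\infty se^{-st}P^\alpha(t)\,dt=s^\alpha(s^\alpha I-Q)^{-1}.
\end{equation}

\begin{defn}
An $S$-valued process $\{X^\alpha_t\}_{t\ge0}$ is a homogeneous version of order $\alpha$ for $Q$ if
\begin{equation}\label{hom}
P(X^\alpha_{u+t}=j\mid X^\alpha_u=i)=P^\alpha_{i,j}(t)
\end{equation}
for all $u,t\ge0$ and all $i,j$ with $P(X^\alpha_u=i)>0$. It is an eventual version if it is stationary and \eqref{hom} holds for all $t\ge t_0$, for some finite $t_0$.
\end{defn}

No Markov or semi-Markov property is assumed, and no regularity of paths. A stationary process is \emph{mixing} if $\E[F(X^\alpha_\cdot)F'(X^\alpha_{u+\cdot})]\to\E F(X^\alpha_\cdot)\,\E F'(X^\alpha_\cdot)$ as $u\to\infty$, for all bounded functions $F,F'$ of finitely many coordinates. We call $Q$ \emph{reversible} if some probability vector $\bpi=(\pi_i)$ satisfies $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$.

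\begin{lema}\label{marg}
If $Q$ has a homogeneous or an eventual version, then it has an invariant probability $\bpi$, and $X^\alpha_u$ has law $\bpi$ for every $u\ge0$.
\end{lema}

\begin{proof}
Let $p_u$ be the law of $X^\alpha_u$. For a homogeneous version $p_u=p_0P^\alpha(u)$, which by \eqref{sol} is differentiable in $\ell^1(S)$ at every $u>0$. On the other hand, as $t\downarrow0$,
$$p_{u+t}=p_uP^\alpha(t)=p_u+\frac{t^\alpha}{\Gamma(1+\alpha)}\,p_uQ+O(t^{2\alpha}).$$
Since $\alpha<1$, this forces $p_uQ=0$ for $u>0$, and then for $u=0$ by continuity. For an eventual version, $p_0=p_0P^\alpha(t)$ for $t\ge t_0$. The right side is an entire function of $t^\alpha$, so again $p_0Q=0$. By irreducibility, the invariant probability is unique and strictly positive.
\end{proof}

\subsection{The effect of catastrophes}

Write $i\to j$ if $i\ne j$ and $q_{ij}>0$, and $i\leftrightarrow j$ if also $j\to i$. Two states are \emph{adjacent} if $i\to j$ or $j\to i$. In a homogeneous version, a transition over a short time $t$ has probability of order $t^\alpha$, which is much larger than $t$. Most short transitions must therefore be quickly undone. The next theorem makes this precise. Its proof compares two-time laws through a pathwise inequality, in the manner of Leggett and Garg \cite{lg}.

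\begin{teo}\label{obst}
Suppose that $Q$ has a homogeneous version of some order $\alpha\in(0,1)$, and let $a\to b$.
\begin{enumerate}[(a)]
\item Either $b\to a$, or there is a state $c$ with $a\leftrightarrow c\leftrightarrow b$.
\item If no third state is adjacent to both $a$ and $b$, then $\pi_aq_{ab}=\pi_bq_{ba}$.
\end{enumerate}
\end{teo}

\begin{proof}
Fix $n\ge2$ and put $x_k=X^\alpha_{kt}$ for $0\le k\le n$. Let $G$ be the event that, for all $k<l$, either $x_k=x_l$ or $x_k\to x_l$. By \eqref{sol}, the absolute row sums of $P^\alpha(t)-I-t^\alpha Q/\Gamma(1+\alpha)$ are $O(t^{2\alpha})$ as $t\downarrow0$, uniformly in the row. Hence $P(G^c)=O(t^{2\alpha})$.

(a) Suppose that both alternatives fail. Let $K$ be the number of indices $k<n$ with $(x_k,x_{k+1})=(a,b)$. On $G$ the state $b$ never precedes the state $a$, so $K\le1$. Suppose that, on $G$, we had $K=1$ and $x_0=x_n=c$. Then $c\notin\{a,b\}$, again because $b$ does not precede $a$. So $c$ both precedes and follows $a$ and $b$, which gives $a\leftrightarrow c\leftrightarrow b$. This was excluded, and therefore
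$$K\le\one\{x_0\ne x_n\}+n\one_{G^c}.$$
Take expectations, use Lemma \ref{marg}, multiply by $\Gamma(1+\alpha)t^{-\alpha}$ and let $t\downarrow0$. We obtain
$$n\,\pi_aq_{ab}\le n^\alpha\sum_i\pi_iq_i,$$
which is false for large $n$.

(b) Take $n=2$ and $F(x,y)=\one\{x=a,y=b\}-\one\{x=b,y=a\}$. We claim that on $G$
$$F(x_0,x_2)=F(x_0,x_1)+F(x_1,x_2).$$
If $a$ and $b$ do not both occur among $x_0,x_1,x_2$, all the terms vanish. If both occur, the hypothesis forces all three states to lie in $\{a,b\}$, and there $F(x,y)=\one\{y=b\}-\one\{x=b\}$. This proves the claim. The same limit as in (a) now gives $(2^\alpha-2)(\pi_aq_{ab}-\pi_bq_{ba})=0$.
\end{proof}

\subsection{Representation of the fractional model without catastrophes}

Let $\nu$ be a measure on $(0,\infty)$, possibly infinite, with $\rho:=\int b\,\nu(db)\in(0,1)$. Put $\bar\nu(b)=\nu(b,\infty)$. Customers are the points $(v,b)$ of a Poisson process on $\R\times(0,\infty)$ with intensity $dv\,\nu(db)$, where $v$ is the arrival time and $b$ is the service requirement. The net input is the L\'evy process given by $Y_0=0$ and
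$$Y_t-Y_u=\sum_{(v,b):\,u<v\le t}b-(t-u),\qquad u<t.$$
Under the preemptive-resume last-in first-out (LIFO) discipline, a customer leaves when the net input returns to its level just before that customer arrived. Thus the customer who arrived at $v\le t$ is present at time $t$ if $R_t(v):=\inf_{[v,t]}Y-Y_{v-}$ is positive, and then $R_t(v)$ is the residual service time. We define
$$N_t:=\#\{(v,b):\ v\le t,\ R_t(v)>0\},$$
and we call $\{N_t\}$ the \emph{LIFO queue with service measure $\nu$}. It is stationary and mixing, because $N_t$ is a fixed measurable function of the Poisson process shifted by $t$. We shall see that $N_t$ is almost surely finite for each $t$.

Put
$$g(\theta)=\frac1\rho\int_0^\infty e^{-\theta b}\bar\nu(b)\,db,\qquad \psi(\theta)=\theta\,(1-\rho g(\theta)).$$
Then $\E e^{-\theta Y_t}=e^{t\psi(\theta)}$ for $t\ge0$, and $\psi$ is an increasing bijection of $[0,\infty)$. Let $\Phi$ be its inverse, let $I_t=-\inf_{[0,t]}Y$ and let $\tau=\inf\{t>0:Y_t>0\}$. We use the following standard facts on L\'evy processes with one-sided jumps and bounded variation \cite[Chapter VII]{bertoin}: $\tau>0$ almost surely, and
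\begin{equation}\label{facts}
P(I_T>y)=e^{-y\Phi(s)},\qquad P(\tau>T)=\frac{s}{\Phi(s)},\qquad P(\tau<\infty,\,Y_\tau\in db)=\bar\nu(b)\,db.
\end{equation}

The probabilistic ingredients of the next lemma are known. The description by ladder epochs is in \cite{lglj}, the geometric law from the empty state is in \cite{kzb}, and decompositions of this type for preemptive queues are in \cite{flb}. We need the conclusion in the form of a resolvent.

\begin{lema}\label{lifo}
The LIFO queue satisfies $P(N_0=i)=(1-\rho)\rho^i$. Let $\mu>0$, and let $Q$ be the generator of the $M/M/1$ queue with rates $\lambda=\rho\mu$ and $\mu$. Then
\begin{equation}\label{res}
P(N_T=j\mid N_0=i)=\left[\phi\,(\phi I-Q)^{-1}\right]_{ij},\quad\text{where}\quad \phi=\frac{\mu(1-z)(1-\rho z)}{z},\quad z=g(\Phi(s)).
\end{equation}
Moreover, $P(N_t=j\mid N_0=i)$ is continuous in $t$.
\end{lema}

\begin{proof}
For fixed $t$, the reversed process $\hat Y_r=Y_t-Y_{(t-r)-}$, $r\ge0$, has the law of $\{Y_r\}_{r\ge0}$. Almost surely $R_t(t-r)=\hat Y_r-\sup_{r'<r}\hat Y_{r'}$ for all $r>0$. So the customers present at time $t$ correspond to the strict ascending ladder epochs of $\hat Y$, and their residual service times are the increments of the ladder heights. By \eqref{facts} and the strong Markov property, $P(N_0=i)=(1-\rho)\rho^i$. For the same reason, given $N_0=i$, the residual times $B_1,\dots,B_i$, listed from the latest arrival to the earliest, are independent with density $\bar\nu/\rho$. All these variables are independent of $\{Y_t\}_{t\ge0}$.

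The $k$-th of these customers has left by time $t$ if and only if $I_t\ge B_1+\dots+B_k$. By \eqref{facts}, at time $T$ this has probability $g(\Phi(s))^k=z^k$.

Let $U_t$ be the number of customers who arrive in $(0,t]$ and are present at $t$. By time reversal, $(U_T,I_T)$ is distributed as the pair formed by the number of ladder epochs of $Y$ in $(0,T]$ and by $\sup_{[0,T]}Y-Y_T$. The strong Markov property at the $k$-th ladder epoch and the lack of memory of $T$ give
$$P(U_T=k,\ I_T\in A)=P(\tau\le T)^k\,P(\tau>T,\ -Y_T\in A).$$
Thus $U_T$ is geometric and independent of $I_T$. Its ratio is $1-s/\Phi(s)=\rho z$, because $s=\psi(\Phi(s))=\Phi(s)(1-\rho z)$.

We have shown that, given $N_0=i$, the variable $N_T$ is distributed as $(i-D)^++U$, where $D$ and $U$ are independent, $P(D\ge k)=z^k$ and $P(U\ge k)=(\rho z)^k$. Let $\mathsf D$ and $\mathsf U$ be the stochastic matrices of the maps $i\mapsto(i-1)^+$ and $i\mapsto i+1$. The left side of \eqref{res} is then the $(i,j)$ entry of
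\begin{equation}\label{fact}
(1-z)(1-\rho z)\,(I-z\mathsf D)^{-1}(I-\rho z\mathsf U)^{-1}.
\end{equation}
Since $\mathsf{UD}=I$ and $Q=\mu(\mathsf D-I)+\lambda(\mathsf U-I)$, we have
$$(I-\rho z\mathsf U)(I-z\mathsf D)=(1-z)(1-\rho z)I-\frac z\mu Q=\frac z\mu(\phi I-Q),$$
and \eqref{res} follows. Finally, $P(N_h\ne N_0)\le P(\tau\le h)+P(N_0\ge1,\,I_h\ge B_1)$, which tends to zero as $h\downarrow0$. By stationarity, $\{N_t\}$ is continuous in probability.
\end{proof}

Comparing \eqref{res} with \eqref{lap}, we need $\phi=s^\alpha$ for every $s$. With $\theta=\Phi(s)$ we have $s=\theta(1-\rho g(\theta))$, so the requirement is
\begin{equation}\label{key}
\theta^\alpha=\mu\,\frac{1-g(\theta)}{g(\theta)}\,\bigl(1-\rho g(\theta)\bigr)^{1-\alpha},\qquad\theta>0.
\end{equation}
As a function of $g\in(0,1)$, the right side decreases from $\infty$ to $0$. So \eqref{key} determines $g$, and the question is whether this function comes from a service measure.

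\begin{lema}\label{stieltjes}
Let $\alpha,\rho\in(0,1)$ and $\mu>0$. There is a probability measure $m$ on $(0,\infty)$ such that the solution of \eqref{key} is
$$g(\theta)=\int\frac{x}{x+\theta}\,m(dx).$$
\end{lema}

\begin{proof}
We use the following facts from \cite[Chapters 6 and 7]{ssv}. A function $f:(0,\infty)\to(0,\infty)$ is a complete Bernstein function if and only if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane. This class is closed under composition and under finite positive pointwise limits, and it contains $f_1^af_2^b$ whenever it contains $f_1,f_2$ and $a,b\ge0$, $a+b\le1$. The reciprocal of such a function has the form
\begin{equation}\label{st}
\frac{c_0}{\theta}+c_1+\int_{(0,\infty)}\frac{\sigma(dx)}{x+\theta},
\end{equation}
with $c_0,c_1\ge0$ and a measure $\sigma\ge0$.

Consider the complete Bernstein function
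$$k(w)=\frac{w(1+w)}{1-\rho+w}=w+\frac{\rho w}{1-\rho+w},$$
and define
$$w_0(\theta)=1,\qquad w_{n+1}(\theta)=\left(\mu^{-1}\,\theta^\alpha\,k(w_n(\theta))^{1-\alpha}\right)^{1/(2-\alpha)}.$$
The exponents of $\theta$ and $k(w_n)$ add up to $1/(2-\alpha)<1$. By induction, every $w_n$ is a complete Bernstein function. Since $k(w)$ increases and $k(w)/w$ decreases, the map $y\mapsto\log k(e^y)$ is $1$-Lipschitz. For fixed $\theta$, the recursion for $\log w_n(\theta)$ is therefore a contraction of $\R$, with constant $(1-\alpha)/(2-\alpha)$. Hence $w_n$ converges pointwise to a positive complete Bernstein function $w$. The fixed point equation can be written as
\begin{equation}\label{weq}
\theta^\alpha=\mu w\left(1-\frac{\rho}{1+w}\right)^{1-\alpha}.
\end{equation}
Thus $g=1/(1+w)$ solves \eqref{key}, and it has the form \eqref{st}. By \eqref{weq}, $w(\theta)/\theta^\alpha$ is bounded above and away from zero, so $g(0+)=1$ and $g(\infty)=0$. It follows that $c_0=c_1=0$ and that $m(dx)=\sigma(dx)/x$ is a probability measure.
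\end{proof}

We can now prove the main result.

\begin{teo}\label{main}
Let $\alpha\in(0,1)$, $\lambda,\mu>0$ and $\xi\ge0$. The fractional queue \eqref{system} has a homogeneous version if and only if
$$\xi=0\quad\text{and}\quad\lambda<\mu.$$
In that case, let $\rho=\lambda/\mu$ and let $m$ be as in Lemma \ref{stieltjes}. The LIFO queue with service measure
\begin{equation}\label{nu}
\nu(db)=\rho\left(\int x^2e^{-xb}\,m(dx)\right)db
\end{equation}
is a stationary and mixing homogeneous version. No other service measure with load in $(0,1)$ makes the LIFO queue a homogeneous version.
\end{teo}

\begin{proof}
Let $\xi>0$. Then $3\to0$ and $0\not\to3$. The only state $c$ with $0\to c$ is $c=1$, and $1\not\to3$. By Theorem \ref{obst}(a) there is no homogeneous version. If $\xi=0$ and $\lambda\ge\mu$, there is no invariant probability, and Lemma \ref{marg} gives the same conclusion.

Let $\xi=0$ and $\lambda<\mu$. The measure \eqref{nu} has tail $\bar\nu(b)=\rho\int xe^{-xb}m(dx)$. So its load is $\rho$, and the Laplace transform of $\bar\nu/\rho$ is the function $g$ of Lemma \ref{stieltjes}. By \eqref{key}, \eqref{res} and \eqref{lap}, the continuous functions $P(N_t=j\mid N_0=i)$ and $P^\alpha_{i,j}(t)$ have the same Laplace transform. They are therefore equal, and stationarity gives \eqref{hom}.

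Conversely, suppose that a LIFO queue is a homogeneous version. Its load is $\lambda/\mu$ by Lemma \ref{marg}. The inverse of $\phi(\phi I-Q)^{-1}$ is $I-Q/\phi$, so \eqref{res} and \eqref{lap} force $\phi=s^\alpha$. Hence \eqref{key} holds, and it determines $g$ and $\nu$.
\end{proof}

\begin{no}
The queue \eqref{nu} is a multiclass $M/M/1$ queue. Customers of class $x$ arrive at rate $\rho x\,m(dx)$ and have exponential service times of rate $x$. Thus the fractional derivative arises from the heterogeneity of the customers. The total arrival rate is $\rho\lim_{\theta\to\infty}\theta g(\theta)=\infty$. Something of this kind is unavoidable. In any homogeneous version, the expected number of changes of state along a grid of mesh $1/n$ in $[0,1]$ grows like $n^{1-\alpha}$.
\end{no}

\subsection{Representation of reversible models}

A reversible chain has the same law forwards and backwards in time. We may therefore replace $C_t$ by a clock $Z_t$ that moves in both directions, provided that $|Z_t|$ has the law of $C_t$. For $\alpha=1/2$ a Brownian motion has this property, a fact that underlies the Brownian-time processes of \cite{az}. For every $\alpha\le1/2$ we obtain such a clock, with stationary increments, from a two-sided form of the height process of \cite{lglj,dlg}.

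Let $\alpha\in(0,1/2]$ and $\gamma=1/(1-\alpha)\in(1,2]$. In this subsection $\{Y_t\}_{t\in\R}$ is a two-sided L\'evy process without negative jumps, with $Y_0=0$ and $\E e^{-\theta Y_t}=e^{t\theta^\gamma}$ for $t\ge0$. We write $\Theta_u$ for the shift $Y\mapsto Y_{u+\cdot}-Y_u$; this flow is mixing. Put $\bar Y_r=\sup_{[0,r]}Y$. We need the following known facts. The first two are in \cite[Chapters VI and VII]{bertoin}, and the third is from \cite{tw}.
\begin{enumerate}[(i)]
\item The set $\mathcal L=\{r\ge0:Y_r=\bar Y_r\}$ carries a continuous local time $L$, and it differs from the range of $L^{-1}$ by a countable set. One can normalize $L$ so that the subordinators $L^{-1}_\ell$ and $H_\ell=Y_{L^{-1}_\ell}$ have Laplace exponents $s^{1-1/\gamma}=s^\alpha$ and $\theta^{\gamma-1}$.
\item The variables $L_T$ and $\bar Y_T-Y_T$ are independent, and the second is exponential with rate $s^{1/\gamma}$.
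\item There is a constant multiple $\mathcal H$ of the Hausdorff measure with gauge $r^\alpha(\log\log(1/r))^{1-\alpha}$ such that, almost surely, $L_r=\mathcal H(\mathcal L\cap[0,r])$ for all $r$.
\end{enumerate}
Define
$$\mathcal A_t=\Bigl\{v\le t:\ Y_{v-}\le\inf_{[v,t]}Y\Bigr\},\qquad Z_t=\int(\one_{\mathcal A_t}-\one_{\mathcal A_0})\,d\mathcal H,\qquad t\ge0.$$

\begin{lema}\label{clock}
Let $\alpha\in(0,1/2]$. For all $u,t\ge0$, almost surely, $Z_t$ is well defined and $Z_{u+t}=Z_u+Z_t\circ\Theta_u$. Moreover, $|Z_t|$ has the law of $C_t$.
\end{lema}

\begin{proof}
Let $I_t=-\inf_{[0,t]}Y$. From the definition,
$$\mathcal A_t\setminus\mathcal A_0=\mathcal A_t\cap(0,t],\qquad \mathcal A_0\setminus\mathcal A_t=\{v\in\mathcal A_0:\ -Y_{v-}<I_t\}.$$
Denote the $\mathcal H$-measures of these sets by $U_t$ and $D_t$. Almost surely, $t-\mathcal A_t$ is the set $\mathcal L$ of the reversed process $Y_t-Y_{(t-r)-}$, $r\ge0$. By (iii), the pair $(U_t,I_t)$ has the law of $(L_t,\bar Y_t-Y_t)$. Reversing at time $0$ instead, we get
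$$D_t=\mathrm{Leb}\{\ell\ge0:\ \hat H_\ell<I_t\},$$
where $\hat H$ is a copy of $H$ that is independent of $\{Y_t\}_{t\ge0}$. In particular $U_t$ and $D_t$ are finite, and $Z_t=U_t-D_t$. The identity for $Z_{u+t}$ follows from the linearity of the integral and the translation invariance of $\mathcal H$. Both $U_t$ and $D_t$ tend to zero in probability as $t\downarrow0$, so $Z$ is continuous in probability.

Now take $t=T$. By (ii), $U_T$ is independent of $(I_T,\hat H)$, and hence of $D_T$. By (i) and (ii),
$$P(U_T>\ell)=\E e^{-sL^{-1}_\ell}=e^{-\ell s^\alpha},\qquad P(D_T>\ell)=\E e^{-s^{1/\gamma}\hat H_\ell}=e^{-\ell s^{(\gamma-1)/\gamma}}=e^{-\ell s^\alpha}.$$
So $Z_T$ is the difference of two independent exponential variables of rate $s^\alpha$. Its absolute value is exponential of rate $s^\alpha$, like $C_T$. For each $x>0$, the continuous functions $\E e^{-x|Z_t|}$ and $\E e^{-xC_t}$ therefore have the same Laplace transform in $t$, and the lemma follows.
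\end{proof}

\begin{teo}\label{rev}
Let $Q$ be reversible and $\alpha\in(0,1/2]$. Let $\{X_y\}_{y\in\R}$ be the stationary Markov chain with generator $Q$, independent of $Y$. Then
$$X^\alpha_t:=X_{Z_t},\qquad t\ge0,$$
is a stationary and mixing homogeneous version of order $\alpha$.
\end{teo}

\begin{proof}
Given $Y$, the chain $X_{Z_u+\cdot}$ has the law of $X$. Together with Lemma \ref{clock}, this gives stationarity. By reversibility, $P(X_0=i,X_y=j)=\pi_i[e^{|y|Q}]_{ij}$ for every real $y$. Hence, by Lemma \ref{clock} and \eqref{sol},
$$P(X^\alpha_0=i,X^\alpha_t=j)=\pi_i\,\E[e^{|Z_t|Q}]_{ij}=\pi_iP^\alpha_{i,j}(t).$$

To prove mixing, let $F$ and $F'$ be functions of $X^\alpha_{t_1},\dots,X^\alpha_{t_n}$ bounded by one, and let $F'_u$ be $F'$ with all times increased by $u$. Put $a=\max_k|Z_{t_k}|$ and $a_u=a\circ\Theta_u$. Given $Y$, the variable $F$ depends only on $X$ in $[-a,a]$, and $F'_u$ only on $X$ in $[Z_u-a_u,Z_u+a_u]$. If these intervals are at distance $y>0$, the Markov property bounds the conditional covariance by $\sum_{i,j}\pi_i|[e^{yQ}]_{ij}-\pi_j|$, which tends to zero as $y\to\infty$. The distance does tend to infinity in probability as $u\to\infty$, because $|Z_u|$ has the law of $u^\alpha C_1$ and $a_u$ has the law of $a$. With $f=\E[F\mid Y]$ and $f'=\E[F'\mid Y]$, we conclude that
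$$\E[FF'_u]=\E[f\cdot(f'\circ\Theta_u)]+o(1)\longrightarrow\E F\,\E F'.\qedhere$$
\end{proof}

\begin{no}
For $\alpha\le1/2$, the theorem covers every positive recurrent birth and death chain with bounded rates, including the stable $M/M/k$ queue and queues with finite capacity.
\end{no}

\subsection{Covariance and the critical order}

In this subsection $Q$ has an invariant probability $\bpi$. We work in the complex space $L^2(\bpi)$, with $\langle f,h\rangle=\sum_i\pi_if(i)\overline{h(i)}$. The operator $Q$ is bounded there, because $I+Q/\sup_iq_i$ is a stochastic matrix that preserves $\bpi$.

We shall use that $M_\alpha(0)=1/\Gamma(1-\alpha)$ and that
\begin{equation}\label{Mbound}
|M_\alpha^{(k)}(x)|\le c_k(1+x)^{-k-1},\qquad x\ge0,\ k\ge0.
\end{equation}
To see \eqref{Mbound}, differentiate the Hankel integral $M_\alpha(x)=\frac1{2\pi\ii}\int e^{\zeta-x\zeta^\alpha}\zeta^{\alpha-1}d\zeta$ of \cite[Appendix F]{mainardi}, taken along the rays $\arg\zeta=\pm\beta$ with $\pi/2<\beta<\min\{\pi,\pi/(2\alpha)\}$.

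\begin{lema}\label{cov}
Let $h\in L^2(\bpi)$ and $f=-Qh$. Every homogeneous or eventual version satisfies
$$\lim_{t\to\infty}t^\alpha\,\E\bigl[f(X^\alpha_t)\overline{f(X^\alpha_0)}\bigr]=\frac{\langle h,-Qh\rangle}{\Gamma(1-\alpha)}.$$
\end{lema}

\begin{proof}
For large $t$ the expectation equals $\langle P^\alpha(t)f,f\rangle$. By \eqref{sol} and an integration by parts,
$$t^\alpha P^\alpha(t)f=-\int_0^\infty M_\alpha(x)\,\partial_x\bigl(e^{xt^\alpha Q}h\bigr)dx=M_\alpha(0)h+\int_0^\infty M_\alpha'(x)\,e^{xt^\alpha Q}h\,dx.$$
The operators $e^{yQ}$ are contractions, and $e^{yQ}h$ converges in $L^2(\bpi)$ to the constant $\langle h,1\rangle$. By \eqref{Mbound}, the right side converges to $M_\alpha(0)(h-\langle h,1\rangle)$. It remains to note that $\langle1,f\rangle=0$.
\end{proof}

\begin{no}
For the queue of Theorem \ref{main}, take $h(i)=i(i+1)/(2(\mu-\lambda))$. Then $f(i)=i-\E N_0$ and $\langle h,-Qh\rangle=\lambda\sum_i\pi_i(h(i+1)-h(i))^2$. The lemma gives
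$$\mathrm{Cov}(N_0,N_t)\sim\frac{\rho(1+\rho)}{\mu(1-\rho)^4}\,\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad t\to\infty.$$
This queue therefore has long memory in the usual sense for stationary processes.
\end{no}

For nonconstant $h$ we have $\re\langle-Qh,h\rangle=\frac12\sum_{i,j}\pi_iq_{ij}|h(i)-h(j)|^2>0$. We may therefore define the \emph{critical order}
$$\alpha_c(Q):=\frac2\pi\,\sup\bigl\{|\arg\langle-Qh,h\rangle|:\ h\in L^2(\bpi)\text{ nonconstant}\bigr\}\in[0,1].$$
It vanishes if and only if $Q$ is self-adjoint, that is, reversible. If $S$ is finite, then $\alpha_c(Q)<1$ by compactness.

\begin{teo}\label{sector}
Let $Q$ have an invariant probability, and let $\alpha\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\alpha<\alpha_c(Q)$, there is neither a homogeneous nor an eventual version of order $\alpha$.
\item If $S$ is finite and $\alpha>\alpha_c(Q)$, there is a mixing eventual version of order $\alpha$.
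\end{enumerate}
\end{teo}

\begin{proof}
(a) Suppose that a version of either kind exists. Take a nonconstant $h$, and put $f=-Qh$, $a=\langle h,-Qh\rangle$ and $r_n=\E[f(X^\alpha_n)\overline{f(X^\alpha_0)}]$. The two-time laws are invariant under shifts, by Lemma \ref{marg}. So for $\re\zeta>0$,
$$0\le\bigl(1-e^{-2\re\zeta}\bigr)\,\E\Bigl|\sum_{n\ge0}e^{-n\zeta}f(X^\alpha_n)\Bigr|^2=r_0+2\re\sum_{n\ge1}r_ne^{-n\zeta}.$$
By Lemma \ref{cov}, $r_n\sim an^{-\alpha}/\Gamma(1-\alpha)$. Take $\zeta=\varepsilon e^{\ii\beta}$ with $|\beta|<\pi/2$, multiply by $\varepsilon^{1-\alpha}$ and let $\varepsilon\downarrow0$. The series becomes a Riemann sum, and in the limit $\re(ae^{-\ii(1-\alpha)\beta})\ge0$. Since $\beta$ is arbitrary, $|\arg a|\le\alpha\pi/2$. Hence $\alpha_c(Q)\le\alpha$.

(b) We first reduce the problem to the construction of a Gaussian process. Let $e_1,\dots,e_d$ be a real orthonormal basis of the functions with mean zero. Put $B_{kl}=\langle-Qe_l,e_k\rangle$ and $R_{kl}(t)=\langle P^\alpha(t)e_l,e_k\rangle$. Then
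\begin{equation}\label{expand}
P^\alpha_{i,j}(t)=\pi_j\Bigl(1+\sum_{k,l}e_k(i)R_{kl}(t)e_l(j)\Bigr),\qquad R(t)=t^{-\alpha}\int_0^\infty M_\alpha(yt^{-\alpha})e^{-yB}dy.
\end{equation}
Choose $\delta>0$ with $\delta\sum_k|e_k(i)|\le1$ for all $i$. Suppose that $G$ is a centered stationary Gaussian process in $\R^d$ whose covariance $\Sigma_{kl}(t)=\E[G_k(0)G_l(t)]$ satisfies
\begin{equation}\label{target}
\Sigma(0)=I,\qquad \Sigma_{kl}(t)=\sin\Bigl(\frac{\pi R_{kl}(t)}{2\delta^2}\Bigr)\quad\text{for all large }t.
\end{equation}
Then $G$ is mixing, since $\Sigma(t)\to0$. Define random probability vectors by
$$p_t(i)=\pi_i\Bigl(1+\delta\sum_ke_k(i)\sgn G_k(t)\Bigr).$$
The classical arcsine formula states that $\E[\sgn G_k(0)\sgn G_l(t)]=\frac2\pi\arcsin\Sigma_{kl}(t)$. With \eqref{expand}, it gives $\E[p_0(i)p_t(j)]=\pi_iP^\alpha_{i,j}(t)$ for large $t$. Let $W$ be a Brownian motion independent of $G$, and let $V_t$ be the standard normal distribution function evaluated at $W_{t+1}-W_t$. Order $S$, and let $X^\alpha_t$ be the $V_t$-quantile of $p_t$. This process is stationary and mixing, with marginal law $\bpi$. For $t\ge1$ the variables $V_0$ and $V_t$ are independent and uniform, so $P(X_0^\alpha=i,X_t^\alpha=j)=\E[p_0(i)p_t(j)]$. Thus $X^\alpha$ is an eventual version.

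It remains to find a covariance that satisfies \eqref{target}. The matrix $e^{-yB}$ decays exponentially. By \eqref{expand} and \eqref{Mbound}, the matrix of sines in \eqref{target} equals $\Lambda(t^{-\alpha})$, where
$$\Lambda(x)=xA+x^2J(x),$$
the function $J$ is smooth on $[0,1]$, and $A$ is a positive multiple of $B^{-1}$. If $v=Bu\ne0$, then $v^*B^{-1}v=\overline{u^*Bu}$. This number is nonzero, and its argument is at most $\alpha_c(Q)\pi/2$ in absolute value. Since $\alpha_c(Q)+(1-\alpha)<1$, there is $c>0$ such that
\begin{equation}\label{coer}
\re\bigl[(\ii\omega)^{\alpha-1}v^*Av\bigr]\ge c\,|\omega|^{\alpha-1}|v|^2,\qquad v\in\mathbb C^d,\ \omega\in\R\setminus\{0\}.
\end{equation}

Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a parameter $\kappa\ge1$, put
$$K(t)=\chi(t)\,\kappa^\alpha\Lambda\bigl((\kappa t)^{-\alpha}\bigr),\qquad K(-t)=K(t)^{\mathsf T},\qquad t\ge0,$$
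so that $K=0$ on $[-1,1]$. All the estimates below are uniform in $\kappa$. For $k=0,1,2$, the $k$-th derivative of $K(t)-\chi(t)t^{-\alpha}A$ is $O(t^{-2\alpha-k})$ on $[1,\infty)$. Consider the improper integral $F(\omega)=\int_0^\infty e^{-\ii\omega t}K(t)\,dt$ for $\omega\ne0$. Two integrations by parts give $F(\omega)=O(\omega^{-2})$. Fix $\beta$ with $\alpha<\beta<\min\{2\alpha,1\}$. Splitting the integral of the remainder at $1/|\omega|$, and integrating by parts beyond that point, we find
$$F(\omega)=\Gamma(1-\alpha)(\ii\omega)^{\alpha-1}A+O(|\omega|^{\beta-1}),\qquad 0<|\omega|\le1.$$
By \eqref{coer}, the Hermitian matrix $F+F^*$ is positive for $0<|\omega|\le\omega_0$, where $\omega_0$ does not depend on $\kappa$. Hence, for a constant $C$ that does not depend on $\kappa$,
\begin{equation}\label{lower}
F(\omega)+F(\omega)^*\ge-\frac{C}{1+\omega^2}\,I,\qquad\omega\ne0.
\end{equation}
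The function $F+F^*$ is integrable, and $K$ is its inverse Fourier transform. Indeed, the difference of the two has Fourier transform supported at the origin, so it is a polynomial, and it vanishes at infinity.

Finally, the function $b(t)=((1-|t|)^+)^2$ has Fourier transform $4(\omega-\sin\omega)/\omega^3\ge c'/(1+\omega^2)$, with $c'>0$. By \eqref{lower}, the Fourier transform of $bI+\kappa^{-\alpha}K$ is nonnegative definite when $\kappa$ is large. Therefore
$$\Sigma(t)=b(t/\kappa)I+\kappa^{-\alpha}K(t/\kappa)$$
is a covariance. It satisfies $\Sigma(0)=I$ and $\Sigma(t)=\Lambda(t^{-\alpha})$ for $t\ge2\kappa$, which is \eqref{target}.
\end{proof}

\begin{cor}\label{char}
For an irreducible generator $Q$ with bounded rates, the following are equivalent.
\begin{enumerate}[(a)]
\item $Q$ is reversible.
\item $Q$ has a stationary and mixing homogeneous version of every order $\alpha\in(0,1/2]$.
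\item $Q$ has homogeneous versions of arbitrarily small order.
\end{enumerate}
If no three states are pairwise adjacent, they are also equivalent to the existence of a homogeneous version of some order $\alpha\in(0,1)$.
\end{cor}

\begin{proof}
Theorem \ref{rev} shows that (a) implies (b), and (b) clearly implies (c). Under (c), Lemma \ref{marg} and Theorem \ref{sector}(a) give $\alpha_c(Q)=0$, which is (a). The last assertion follows from Theorem \ref{obst}(b).
\end{proof}

\begin{no}
The critical order of the queue with $\xi>0$ can be computed. Here $\pi_i=(1-r)r^i$, where $r\in(0,1)$ solves $\lambda/r+\mu r=\lambda+\mu+\xi$. Adding a constant to $h$ does not change $\langle-Qh,h\rangle$, so we may assume that $h(0)=0$ and $\|h\|=1$. With $v_i=\sqrt{\pi_i}\,h(i)$ and $\zeta=\sum_{i\ge1}v_{i+1}\bar v_i$, we get
$$\langle-Qh,h\rangle=\frac\lambda r+\mu r-\frac{\lambda}{\sqrt r}\,\zeta-\mu\sqrt r\,\bar\zeta.$$
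As $h$ varies, $\zeta$ fills the open unit disc, so these values fill the interior of an ellipse. The slope of its tangent from the origin gives
$$\alpha_c=\frac2\pi\arctan\frac{(\lambda-\mu r)\sqrt r}{\sqrt{(1-r)(\lambda^2-\mu^2r^3)}}.$$
For the example $\lambda=5$, $\mu=3$, $\xi=1$ of \cite{sr}, we have $\alpha_c\approx0.5025$. Below this order, the solution of \eqref{system} is not the transition function of a stationary process even at large lags.
\end{no}

\begin{no}
The two notions of version are different. A queue with catastrophes and finite capacity at least three has no homogeneous version, by Theorem \ref{obst}(a). By Theorem \ref{sector}(b), it has an eventual version for all $\alpha$ close enough to one.
\end{no}

\section{Estimation of parameters}

The estimators of \cite{fila,sr} use the times between consecutive events. They do not apply to the queue of Theorem \ref{main}, whose arrival times are dense. On the other hand, mixing allows the transition probabilities to be read from a single trajectory. It is enough to record whether the server is idle at occasional inspections.

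Let $\xi=0$ and $\lambda<\mu$. Let $X^\alpha$ be a measurable, stationary and mixing homogeneous version of \eqref{system}, for instance the LIFO queue. Let $T_1<T_2<\cdots$ be the points of an independent Poisson process with known rate $s$, and put $\eta_k=\one\{X^\alpha_{T_k}=0\}$. Define
$$\hat\rho=1-\frac1n\sum_{k=1}^n\eta_k,\qquad \hat a_l=\frac{\sum_{k=1}^n\eta_k\eta_{k+l}}{\sum_{k=1}^n\eta_k}\quad(l=1,2),\qquad\hat z=\frac{1-\hat a_1}{\hat\rho},$$
and
$$\hat\alpha=\frac{(\hat a_1-\hat a_2)(1-\hat\rho\hat z^2)}{\hat a_1(1-\hat a_1)(1-\hat z)},\qquad\hat\mu=\frac{s^{\hat\alpha}\hat z}{\hat a_1(1-\hat z)},\qquad\hat\lambda=\hat\rho\hat\mu.$$

\begin{teo}
Under these assumptions, almost surely, the estimators are well defined for all large $n$ and $(\hat\alpha,\hat\lambda,\hat\mu)\to(\alpha,\lambda,\mu)$ as $n\to\infty$.
\end{teo}

\begin{proof}
The sequence $\{\eta_k\}$ is stationary. Consider two disjoint blocks of indices of fixed lengths. The spacings within the two blocks and the time between the blocks are independent, and that time tends to infinity as the blocks are moved apart. Conditioning on these variables and using dominated convergence, we see that $\{\eta_k\}$ inherits mixing from $X^\alpha$. By the ergodic theorem, $\hat\rho\to\rho=\lambda/\mu$ and $\hat a_l\to a_l$ almost surely, where
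$$a_1=\int_0^\infty se^{-st}P^\alpha_{0,0}(t)\,dt,\qquad a_2=\int_0^\infty s^2te^{-st}P^\alpha_{0,0}(t)\,dt=a_1-s\frac{da_1}{ds}.$$
By Theorem \ref{main} and \eqref{fact}, $a_1=1-\rho z$, where $z=z(s)\in(0,1)$ is determined by
\begin{equation}\label{zeq}
s^\alpha=\frac{\mu(1-z)(1-\rho z)}z.
\end{equation}
In particular $\hat z\to z$, and $a_1-a_2=-\rho sz'(s)$. Logarithmic differentiation of \eqref{zeq} gives
$$\alpha=-sz'(s)\,\frac{1-\rho z^2}{z(1-z)(1-\rho z)}=\frac{(a_1-a_2)(1-\rho z^2)}{a_1(1-a_1)(1-z)}.$$
Hence $\hat\alpha\to\alpha$. The convergence of $\hat\mu$ follows from \eqref{zeq}, and that of $\hat\lambda$ from $\lambda=\rho\mu$.
\end{proof}

\section{Conclusion}

We have determined when the equations studied in \cite{fila,alp,sr} hold from every time origin. Without catastrophes and with $\lambda<\mu$, their solution is the transition function of a stationary and mixing LIFO queue with long memory, for every $\alpha\in(0,1)$. The known transient formulas then describe frequencies along one trajectory, and they yield consistent estimators. With any positive catastrophe rate, no process satisfies the equations from every origin. For irreducible chains with bounded rates, the existence of homogeneous versions of all small orders characterizes reversibility.

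Three questions are left open. We do not know whether every reversible chain has a homogeneous version when $1/2<\alpha<1$; in that range we have constructed one only for the $M/M/1$ queue. Theorem \ref{sector} does not decide the case $\alpha=\alpha_c(Q)$. Finally, its part (b) assumes a finite state space, so we do not know whether the queue with catastrophes and infinite capacity has an eventual version above its critical order.

\end{document}
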